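\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}

\title{Complexity of the Value-Gradient in Discounted Optimal Control:\\
Two Thresholds and a Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-gradient policy iteration is known to converge when the discount rate is large. We determine how large the rate must be if any algorithm is to compute the value-gradient at a cost independent of the dimension. We consider deterministic, possibly time-dependent problems with nonlinear drift, additive control, quadratic control cost and a bounded nonconvex state cost. The value-gradient is assumed bounded and Lipschitz. Let $\rho$ be the discount rate, and let $\kappa$ bound the rate at which two trajectories of the optimal closed loop separate under a common input. We count the rounds of first-order evaluations along curves that are needed to find the value-gradient at one state to accuracy $\eps$. For $\kappa\le\rho/2$, polylogarithmically many rounds suffice. For $\rho/2<\kappa<\rho$, the worst-case number is $\eps^{-(2\kappa-\rho)/(\rho-\kappa)+o(1)}$. The lower bound here holds for all randomized algorithms; it uses time-dependent data, a damping coefficient of order $\log(1/\eps)$, and cost evaluations accurate to an arbitrary fixed power of $\eps$. For $\kappa\ge\rho$, the total size of the curves must be exponential in the dimension, even for autonomous problems, exact evaluations and fixed accuracy.
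\end{abstract}

\noindent\textbf{Key words.} Optimal control, value-gradient, Hamilton--Jacobi equation, characteristic curve, oracle complexity, curse of dimensionality.

\smallskip
\noindent\textbf{AMS subject classifications.} 49L20, 65K05, 65Y20, 68Q17

\section{Introduction}

The optimal feedback of a deterministic control problem is read off from the gradient of its value function, and the value function solves a Hamilton--Jacobi equation (HJE) on the state space. A grid for this equation has size exponential in the dimension. Many methods for high dimensional problems therefore work along characteristic curves, whose cost depends only mildly on the dimension \cite{DO16,KW17}. This raises the question of how many curves are needed.

Bensoussan, Han, Yam and Zhou \cite{BHYZ} derived a closed system for the \emph{value-gradient} $\lambda=\nabla\Phi$ and solved it by a policy iteration along characteristics, called PI-lambda. Their setting has two features. The value function is smooth, and the discount rate $\rho$ is large; in particular, $\rho$ exceeds a Lipschitz bound for every closed loop met during the iteration. Their experiments examine how few curves one can afford. A later finite-horizon analysis replaces the large discount by a short horizon \cite{BNTT}. These results leave open whether such a restriction comes from the method or from the control problem. Once the value function is known to have no shocks, one might hope that a good algorithm exists at every discount rate.

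The lower bounds that we know do not decide this. Those of Chow and Tsitsiklis \cite{CT89}, and the recent bounds of Belomestny \cite{Bel26} for the value at one state, concern Markov decision processes with Lipschitz data and make no promise that the value function is smooth. On the positive side, gradient dominance yields global convergence for the linear quadratic regulator \cite{FGKM}, for certain policy classes \cite{BR}, and for iterative linear quadratic methods under structural conditions on the cost and the dynamics \cite{RSFH}. Gradient descent is optimal for abstract gradient dominated functions \cite{YFL}. That lower bound does not supply a control problem whose value function is smooth at every time and state.

In this paper we answer the question for a class of problems with bounded Lipschitz value-gradient (Assumption \ref{ass}). The answer depends on the rate $\kappa$ at which trajectories of the \emph{optimal} closed loop separate under a common input. We measure cost in rounds of evaluations along curves (Section \ref{sec:rounds}). The task is to find $\lambda$ at one state to accuracy $\eps$. For $\rho/2<\kappa<\rho$ put
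\begin{equation}\label{eq:alpha}
\alpha(\kappa)=\frac{2\kappa-\rho}{\rho-\kappa}.
\end{equation}
Our results are the following.
\begin{enumerate}
\item[(1)] For every $\kappa<\rho$, an iteration that simulates one trajectory per round converges globally, without convexity of the state cost or stability of the drift. It takes $O(\log(1/\eps))$ rounds if $\kappa<\rho/2$, $O(\log^3(1/\eps))$ rounds if $\kappa=\rho/2$, and $O(\eps^{-\alpha(\kappa)})$ rounds otherwise. The constants are independent of the dimension and polynomial in the regularity bound $L$ (Theorem \ref{thm:upper}).
\item[(2)] For $\rho/2<\kappa<\rho$, no randomized algorithm improves the exponent $\alpha(\kappa)$, even with polynomially many curves per round (Theorem \ref{thm:lower}). This is the main result. The hard problems are time-dependent and have $L=O(\log(1/\eps))$, and their cost is evaluated to within an arbitrary fixed power of $\eps$.
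\item[(3)] For $\kappa\ge\rho$, the curse of dimensionality holds, even for the system $\dot x=a$ with an autonomous cost and exact evaluations (Theorem \ref{thm:curse}).
\end{enumerate}
Thus a condition of the kind imposed in \cite{BHYZ} is unavoidable on this class, and its sharp form is $\rho>\kappa$.

The exponent has a simple origin. An error in $\lambda$ at time $T$ is felt at time $0$ with weight $e^{-(\rho-\kappa)T}$, which fixes the horizon. On that horizon the problem has condition number $e^{(2\kappa-\rho)T}$. The difficulty is to show that every algorithm must pay this condition number in full. We do so by a recursive construction, in which learning one component of $\lambda$ requires learning $n$ components at a later time, one after another.

Several tools are borrowed. Returning to the set of trajectories by a tracking feedback is Hauser's projection operator \cite{Hauser}. Zero-chains hidden by random directions come from the complexity theory of optimization \cite{NY83,WS16,CDHS}. Prescribing the value function and reading the cost from the HJE is the converse method of \cite{DPSN}.

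Section \ref{sec:2} sets up the problem and the cost model. Section \ref{sec:3} presents the algorithm and its convergence analysis. Section \ref{sec:4} proves the matching lower bound, and Section \ref{sec:5} treats $\kappa\ge\rho$. Section \ref{sec:6} concludes.

\section{Problem Formulation and Cost Model}\label{sec:2}

\subsection{Discounted control problem and its HJE}
Fix $\rho>0$. For a state $x\in\R^d$ and an unconstrained control $a$, consider
\begin{equation}\label{eq:problem}
\Phi(t,x)=\inf_{a(\cdot)}\int_t^\infty e^{-\rho(s-t)}\Big(q(s,x(s))+\tfrac12|a(s)|^2\Big)\dd s,
\qquad \dot x=g(s,x)+B(s)a,\quad x(t)=x .
\end{equation}
With $\lambda=\nabla\Phi$, the HJE is
\begin{equation}\label{eq:HJE}
\rho\Phi-\partial_t\Phi=q+g\cdot\lambda-\tfrac12|B^\top\lambda|^2 .
\end{equation}
The optimal feedback is $-B^\top\lambda$, and the optimal closed loop is $G=g-BB^\top\lambda$. For $\kappa\in\R$ and $L\ge2$, let $\cP(\kappa,L)$ be the class of problems, in all dimensions, that satisfy the following.

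\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[\textbf{A1.}] The functions $g,D_xg,B,q,\nabla q$ are continuous outside a finite set of times. The quantities $|g(t,0)|$, $|D_xg|$, $|B|$, $|q|$, $|\nabla q|$ are at most $L$, and $D_xg$, $\nabla q$ are $L$-Lipschitz in $x$.
\item[\textbf{A2.}] $\Phi$ is continuous, and outside these times it is a $C^1$ solution of \eqref{eq:HJE}. Moreover $|\lambda|\le L$, and $\lambda$ is $L$-Lipschitz in $x$.
\item[\textbf{A3.}] For every bounded measurable input $v$, any two solutions of $\dot x=G(t,x)+B(t)v(t)$ satisfy
\[
|x(t)-x'(t)|\le Le^{\kappa(t-s)}|x(s)-x'(s)|,\qquad t\ge s\ge0 .
\]
\end{itemize}
\end{assumption}

A3 is an incremental estimate of the type studied in \cite{Angeli}, with growth allowed. It holds, for example, if $(G(t,x)-G(t,x'))\cdot(x-x')\le\kappa|x-x'|^2$. The uncontrolled drift may expand much faster than $\rho$. The class in \cite{BHYZ} has convex costs of quadratic growth, so neither class contains the other.

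\textbf{Notation.} $|\cdot|$ is the Euclidean norm or the operator norm, $|\cdot|_p$ is the $\ell^p$ norm, and $\nabla$ acts on the space variable.

\subsection{The cost of a suboptimal control}
Let $a$ be a control with trajectory $x$, and let $v=a+B^\top\lambda(\cdot,x)$ be its deviation from the optimal feedback. Then $\dot x=G+Bv$. Differentiating $e^{-\rho s}\Phi(s,x(s))$ and using \eqref{eq:HJE} gives
\begin{equation}\label{eq:verif}
\int_t^Te^{-\rho(s-t)}\big(q+\tfrac12|a|^2\big)\dd s+e^{-\rho(T-t)}\Phi(T,x(T))
=\Phi(t,x(t))+\tfrac12\int_t^Te^{-\rho(s-t)}|v|^2\dd s .
\end{equation}
Letting $T\to\infty$ shows that any bounded solution of \eqref{eq:HJE} with the regularity in A2 is the value function. Note also that $|\Phi|\le L/\rho$.

\subsection{Rounds of evaluations along curves}\label{sec:rounds}
An algorithm knows $\rho,\kappa,L,d$ and $B$. It may be adaptive and randomized. It must return a vector within $\eps$ of $\lambda(0,0)$ with probability at least $2/3$.

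Fix a precision exponent $K\ge1$. In one \emph{round}, the algorithm specifies finitely many absolutely continuous curves $t\mapsto x(t)$ on compact time intervals. A curve may be given explicitly, or as the trajectory of an affine feedback from a chosen starting point. Single points $(t,x)$ count as curves. The \emph{size} of a curve is
\[
1+|\text{starting point}|+\text{length},
\]
and the sizes in one round must add up to at most $\eps^{-K}$. The algorithm receives the curves and the values of $g$ and $D_xg$ along them. It also receives $q$ and $\nabla q$ along them, with measurable errors of norm at most $\eps^K$. It must succeed whatever these errors are.

A round corresponds to the ensemble of characteristics generated in one policy iteration of \cite{BHYZ}. Computation between rounds is not counted. We write $\mathcal N_K(\eps;\kappa,L)$ for the least number of rounds that suffices on all of $\cP(\kappa,L)$.

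\section{An Iteration for the Value-Gradient}\label{sec:3}

In this section $\kappa<\rho$. The letter $C$ denotes constants that depend only on $\rho,\kappa,L$ and are at most $L^{c}$ for some $c=c(\rho,\kappa)$.

\subsection{Iteration along one trajectory}
For a horizon $T$ define
\[
\omega(t)=e^{\rho(T-t)},\qquad \langle f_1,f_2\rangle=\int_0^T\omega\,f_1\cdot f_2\dd t,\qquad
J_T(a)=\int_0^T\omega\,\big(q+\tfrac12|a|^2\big)\dd t ,
\]
and let $\|\cdot\|$ be the norm of this inner product. Let $a$ be a bounded control with trajectory $x$ from the origin. Put $A(t)=D_xg(t,x(t))$. Let $\gamma=\nabla q(\cdot,x)+\nu$ be the reported gradient, where $\nu$ is the evaluation error.

Let $(\xi,u)$ solve the linear quadratic problem
\begin{equation}\label{eq:LQ}
\min\ \|\gamma+\xi\|^2+\|a+u\|^2\quad\text{subject to}\quad \dot\xi=A\xi+Bu,\quad\xi(0)=0 ,
\end{equation}
and put $R=(\|\xi\|^2+\|u\|^2)^{1/2}$. The optimality conditions are
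\begin{equation}\label{eq:adj}
\dot p=\rho p-A^\top p-(\gamma+\xi),\qquad p(T)=0,\qquad a+u=-B^\top p .
\end{equation}
The co-state $p$ is our estimate of $\lambda$ along $x$. If $\dot\delta=A\delta+Bb+f$, then differentiating $e^{-\rho s}p\cdot\delta$ gives
\begin{equation}\label{eq:dual}
p(t)\cdot\delta(t)=\int_t^Te^{-\rho(s-t)}\big[(\gamma+\xi)\cdot\delta+(a+u)\cdot b-p\cdot f\big]\dd s .
\end{equation}
We also use the solution of the Riccati equation
\begin{equation}\label{eq:ric}
-\dot P=(A-\rho\,\Id)^\top P+P(A-\rho\,\Id)-PBB^\top P+\Id,\qquad P(T)=\Id .
\end{equation}
The step size $\vartheta$ and the final horizon $T_*$ are chosen in Lemma \ref{lem:descent} and Theorem \ref{thm:upper}.

\begin{algorithm}\label{alg}
For $T=1,2,\dots,T_*$, do the following.
\begin{enumerate}
\item Extend the current control by zero on $(T-1,T]$ and simulate it from the origin.
\item Solve \eqref{eq:LQ}. If $R\le1$, end the stage $T$.
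\item Otherwise solve \eqref{eq:ric}, and simulate from the origin the affine feedback
\[
a'=a+\frac{\vartheta}{R}\,u-B^\top P\Big(x'-x-\frac{\vartheta}{R}\,\xi\Big),
\]
where $x'$ is the new state. Replace $(x,a)$ by $(x',a')$ and return to step 2.
\end{enumerate}
Return $p(0)$ and the control $a$, extended by zero after $T_*$.
\end{algorithm}

\subsection{Convergence analysis}
The first lemma is where A3 enters. It applies along any trajectory, optimal or not.

\begin{lemma}\label{lem:var}
For each $t\in[0,T]$ and each unit vector $e$, there is a solution $(\delta,b)$ of $\dot\delta=A\delta+Bb$ on $[t,T]$ with $\delta(t)=e$ and $|\delta(s)|+|b(s)|\le Ce^{\kappa(s-t)}$, such that
\[
\Big|\lambda(t,x(t))\cdot e-\int_t^Te^{-\rho(s-t)}(\nabla q\cdot\delta+a\cdot b)\dd s\Big|\le Ce^{-(\rho-\kappa)(T-t)} .
\]
\end{lemma}

\begin{proof}
Let $v=a+B^\top\lambda(\cdot,x)$. Let $x^h$ solve $\dot x^h=G(s,x^h)+Bv$ with $x^h(t)=x(t)+he$. Its control is $a^h=v-B^\top\lambda(\cdot,x^h)$. By A2 and A3, the quotients $\delta^h=(x^h-x)/h$ and $b^h=(a^h-a)/h$ are bounded by $Ce^{\kappa(s-t)}$. By A1, $\dot\delta^h=A\delta^h+Bb^h+O(h)$.

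Both trajectories have the same $v$. Subtract their identities \eqref{eq:verif} and divide by $h$. The terminal term is at most $L^2e^{-(\rho-\kappa)(T-t)}$, so the stated inequality holds for $(\delta^h,b^h)$ up to $O(h)$. Along a subsequence $h\to0$, $\delta^h$ converges uniformly and $b^h$ converges weakly-$*$. The limit has the required properties.
\end{proof}

Put $\Gamma(T)=1+\int_0^Te^{(\kappa-\rho/2)s}\dd s$.

\begin{lemma}\label{lem:error}
If $\|\nu\|\le1/8$, then $\sup|p|\le C(1+R)$ and
\[
\|v\|+e^{\rho T/2}|p(0)-\lambda(0,0)|\le C\,\Gamma(T)(1+R).
\]
\end{lemma}

\begin{proof}
Let $w=p-\lambda(\cdot,x)$ and $r=|\xi|+|u|+|\nu|$, so that $\|r\|\le C(1+R)$. Insert the pair from Lemma \ref{lem:var} into \eqref{eq:dual}, subtract, and take the supremum over $e$. This gives
\[
|w(t)|\le Ce^{-(\rho-\kappa)(T-t)}+C\int_t^Te^{-(\rho-\kappa)(s-t)}r(s)\dd s .
\]
Since $\omega\ge1$ and $\kappa<\rho$, the Cauchy--Schwarz inequality bounds $\sup|w|$, and hence $\sup|p|$. Multiplying by $\omega^{1/2}$ gives
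\[
\omega(t)^{1/2}|w(t)|\le Ce^{(\kappa-\rho/2)(T-t)}+C\int_t^Te^{(\kappa-\rho/2)(s-t)}\omega(s)^{1/2}r(s)\dd s .
\]
The $L^1$, $L^2$ and $L^\infty$ norms of $e^{(\kappa-\rho/2)s}$ on $[0,T]$ are at most $C\Gamma(T)$. Young's inequality now bounds $\|w\|$, and Cauchy--Schwarz bounds $e^{\rho T/2}|w(0)|$. Finally, $v=-u-B^\top w$ by \eqref{eq:adj}.
\end{proof}

\begin{lemma}\label{lem:descent}
There is a step size $\vartheta\ge1/C$ such that $J_T(a')\le J_T(a)-\vartheta/2$ whenever $R>1$ and $\|\nu\|\le1/8$.
\end{lemma}

\begin{proof}
The number $e^\top P(t)e$ is the minimum of $|y(T)|^2+\int_t^T(|y|^2+|\tilde b|^2)$ over the solutions of $\dot y=(A-\rho\,\Id)y+B\tilde b$ with $y(t)=e$. Testing with $e^{-\rho(s-t)}(\delta,b)$ from Lemma \ref{lem:var} gives $P\le C\,\Id$. Integrating the derivative of $|y|^2$ gives $P\ge C^{-1}\Id$. Along $\dot y=(A-BB^\top P)y$, equation \eqref{eq:ric} gives $\frac{\mathrm d}{\mathrm dt}y^\top Py\le2\rho\,y^\top Py$. So the transition matrix of $A-BB^\top P$ from time $s$ to time $t\ge s$ has norm at most $Ce^{\rho(t-s)}$.

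Now let $\delta=x'-x$, $b=a'-a$ and $\eta=\delta-(\vartheta/R)\xi$. Then
\[
\dot\delta=A\delta+Bb+f,\qquad |f|\le L|\delta|^2,\qquad
b=\tfrac{\vartheta}{R}u-B^\top P\eta,\qquad \dot\eta=(A-BB^\top P)\eta+f .
\]
Put $Z(t)=(\int_0^t\omega|\delta|^2)^{1/2}$. The transition bound gives $\omega(t)|\eta(t)|\le CZ(t)^2$. Since $\int_0^T\omega^{-1}\le1/\rho$, it follows that $(\int_0^t\omega|\eta|^2)^{1/2}\le CZ(t)^2$. Therefore $Z(t)\le\vartheta+CZ(t)^2$. The function $Z$ is continuous and $Z(0)=0$, so $Z\le2\vartheta$ once $4C\vartheta<1$. Hence
\[
\|\delta\|\le2\vartheta,\qquad\|\eta\|\le C\vartheta^2,\qquad\|b\|\le C\vartheta .
\]
By Taylor's formula, \eqref{eq:dual} at $t=0$, and the bound on $\sup|p|$,
\begin{align*}
J_T(a')-J_T(a)&\le\langle\nabla q,\delta\rangle+\langle a,b\rangle+C\vartheta^2\\
&=-\langle\xi,\delta\rangle-\langle u,b\rangle-\langle\nu,\delta\rangle+\langle p,f\rangle+C\vartheta^2
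\le-\vartheta R+\vartheta/4+CR\vartheta^2 .
\end{align*}
It suffices to require also $C\vartheta\le1/4$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa<\rho$. There are $c$ and $K_0$, depending only on $\rho$ and $\kappa$, such that the following holds for $K\ge K_0$ and $2\le L\le1/\eps$. On every problem in $\cP(\kappa,L)$, Algorithm \ref{alg} returns $p(0)$ with $|p(0)-\lambda(0,0)|\le\eps$ and a control of cost at most $\Phi(0,0)+\eps^2$. It uses one trajectory per round, and the number of rounds is at most
\[
L^c\times\begin{cases}\log(1/\eps),&\kappa<\rho/2,\\ \log^3(1/\eps),&\kappa=\rho/2,\\ \eps^{-\alpha(\kappa)},&\rho/2<\kappa<\rho.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $T_*$ be the least positive integer with $C\Gamma(T_*)e^{-\rho T_*/2}\le\eps$, for a sufficiently large $C$. Since $L\le1/\eps$, we have $T_*\le c\log(1/\eps)$. So $\|\nu\|\le\eps^Ke^{\rho T_*/2}\rho^{-1/2}\le1/8$ if $K_0$ is large.

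By Lemma \ref{lem:error}, the stage $T-1$ ends with $\|v\|^2\le C\Gamma(T-1)^2$. Step 1 multiplies this quantity by $e^\rho$ and adds at most $C$, because $|v|\le L^2$ on the new interval. Thus every stage $T$, including the first, begins with $\|v\|^2\le C\Gamma(T)^2$. By \eqref{eq:verif},
\[
\big|J_T(a)-e^{\rho T}\Phi(0,0)-\tfrac12\|v\|^2\big|\le L/\rho .
\]
By Lemma \ref{lem:descent}, the stage therefore takes at most $C\Gamma(T)^2$ rounds, and $\|v\|^2\le C\Gamma(T)^2$ throughout it.

In the three cases, $\Gamma(T)$ is bounded, equal to $1+T$, or comparable to $e^{(\kappa-\rho/2)T}$. In the last case $e^{(\rho-\kappa)T_*}\le C/\eps$. Summing over $T\le T_*$ gives the number of rounds. At termination, Lemma \ref{lem:error} gives the accuracy of $p(0)$, and \eqref{eq:verif} bounds the excess cost by $C\Gamma(T_*)^2e^{-\rho T_*}\le\eps^2$.

It remains to check the size of the curves. Let $x^*$ be the optimal trajectory from the origin. By A3 with zero input, any absolutely continuous curve $y$ from the origin satisfies
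\[
|y(t)-x^*(t)|\le L\int_0^te^{\kappa(t-s)}|\dot y-G(s,y)|\dd s .
\]
Applying this to $y=x$ and to $y\equiv0$ gives $\sup|x|\le Ce^{\rho T}\int_0^T(1+|v|)$. Since $|\dot x|\le C(1+|x|+|v|)$, the size of $x$ is at most $\eps^{-K_0}$ for large $K_0$.
\end{proof}

\section{The Lower Bound between the Two Thresholds}\label{sec:4}

Let $\rho/2<\sigma<\kappa<\rho$, and let $n$ be a large integer. We first build a problem in $\R^N$, $N=n^m$, whose value-gradient at the origin points along the last coordinate, while its cost reveals only one new coordinate per round. In this section $c$ denotes absolute constants. Constants $C$ may depend on $n,\rho,\sigma,\kappa,K$, but not on $m$ or $\eps$.

In a Euclidean space with ordered coordinates, let $E_r=\{y:y_l=0\text{ for }l>r\}$. A $C^1$ function $F$ is a \emph{zero-chain} \cite{CDHS} if $\partial_rF=0$ on $E_{r-2}$ for all $r\ge2$. We call $F$ \emph{silent} if it has the stronger property that $\partial_rF=0$ on $E_{r-1}$ for all $r\ge1$.

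\subsection{One block}
Choose a smooth $\chi\ge0$, supported in $[1/(8n),3]$, with $|\chi'|\le1$ and $\chi(a)\ge a-1/(2n)$ on $[0,1]$. Then $\chi(a)\le a$ for $a\ge0$. The numbers
\[
\beta_0=1,\qquad\beta_{j+1}=\chi(\beta_j)
\]
therefore lie in $[1/2,1]$ for $j\le n$. Fix a smooth $h_1$, supported in $[-3,3]$, with $|h_1'|\le1$ and $h_1(a)=a$ on $[-1,1]$. Put
\[
H(a)=n\,h_1(a/n),\qquad h(a)=\varrho\,h_1(a/\varrho),
\]
where $\varrho\in(0,1]$ is so small that $\sup|\chi''|\cdot\sup|h|\le1/n$. For $z\in\R^n$ and $s\in[0,1]$ define
\begin{align*}
F_j(z)&=-\beta_jh(z_j)-\sum_{l=j}^{n-1}\chi(z_l)h(z_{l+1}),&&1\le j\le n,\\
V_j(s,z)&=-\beta_jH(z_j)-\chi\big(z_j+\beta_j(1-s)\big)h(z_{j+1})-\sum_{l=j+1}^{n-1}\chi(z_l)h(z_{l+1}),&&1\le j<n .
\end{align*}
The function $F_n$ involves only $z_n$, while $F_1$ is a chain of length $n$. The family $V_j$ connects $F_{j+1}$ to $F_j$ while the coordinate $z_j$ is controlled.

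\begin{lemma}\label{lem:block}
For $1\le j<n$ the following hold.
\begin{itemize}
\item[(i)] $V_j(0,z)|_{z_j=0}=F_{j+1}(z)$, and $V_j(1,\cdot)-F_j$ is silent.
\item[(ii)] $Q_j=-\partial_sV_j+\frac12(\partial_jV_j)^2$ is silent for every $s$.
\item[(iii)] For $\psi>0$, the function $\varphi_j(s,\psi,z)=-\psi\,(\partial_jV_j)(s,z/\psi)$ depends on $z$ only through $z_j$ and $z_{j+1}$, and
\[
|\varphi_j|\le c\psi,\qquad|\partial_j\varphi_j|\le c/n,\qquad|\partial_{j+1}\varphi_j|\le1,\qquad|\partial_\psi\varphi_j|\le c .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\chi(\beta_j)=\beta_{j+1}$ and $H'(0)=h'(0)$.

For (ii), write $\chi'$ for $\chi'(z_j+\beta_j(1-s))$. Where it is nonzero we have $z_j\in[-1,3]$, so $H'(z_j)=1$. Since $\partial_sV_j=\beta_j\chi'h(z_{j+1})$ and $-\partial_jV_j=\beta_jH'(z_j)+\chi'h(z_{j+1})$, the terms linear in $h$ cancel:
\[
Q_j=\tfrac12\beta_j^2H'(z_j)^2+\tfrac12(\chi')^2h(z_{j+1})^2 .
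\]
This is silent because $H''(0)=h(0)=0$.

For (iii), let $u=-\partial_jV_j$. Then $|u|\le c$, $|\partial_ju|\le c/n$ and $|\partial_{j+1}u|\le1$. Also $\partial_ju=0$ unless $|z_j|\le3n$, and $\partial_{j+1}u=0$ unless $|z_{j+1}|\le3$. Finally, $\partial_\psi\varphi_j$ is $u-z\cdot\nabla u$ evaluated at $z/\psi$.
\end{proof}

The exact constant $1$ in (iii) is essential, because $n$ such factors will be multiplied.

Each link of $F_1$ will start a smaller copy of the block. The following amplitudes keep all but a few of these copies switched off. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. With the convention $z_0=1$, put
\[
\Theta_j(z)=\chi(z_j)\,\zeta\big(|(z_{j+1},\dots,z_{n-1})|_{2n}/z_j\big),\qquad0\le j<n,
\]
where $\Theta_j=0$ if $\chi(z_j)=0$, and the empty vector has norm $0$. These functions are smooth. Put $\widehat\Theta_j(\psi,z)=\psi\,\Theta_j(z/\psi)$ for $\psi>0$, and $\widehat\Theta_j(0,z)=0$.

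\begin{lemma}\label{lem:theta}
At any point, at most $c\log n$ of the $\Theta_j$ are nonzero, and $\sum_j\Theta_j^2\le13$. For $\psi>0$,
\[
|\partial_\psi\widehat\Theta_j|+|\nabla_z\widehat\Theta_j|_1\le c,\qquad|D^2\widehat\Theta_j|\le C/\psi .
\]
\end{lemma}

\begin{proof}
If $1\le j<l$ and $\Theta_j\Theta_l\ne0$, then $1/(8n)\le z_l\le z_j/2\le3/2$. Together with $\Theta_j\le\chi(z_j)\le|z_j|$, this proves the first two claims.

The gradient of $|\cdot|_{2n}$ has $\ell^1$ norm at most $n^{1/(2n)}\le2$. Using $\chi(z_j)\le|z_j|$ again, we get $|\nabla\Theta_j|_1\le c$. On the support of $\Theta_j$, the variables on which it depends are bounded by $3$. Hence $|\Theta_j-z\cdot\nabla\Theta_j|\le c$, which bounds $\partial_\psi\widehat\Theta_j$. The last bound follows from the same support property and homogeneity.
\end{proof}

\subsection{A tree of blocks}
For $0\le k\le m$, split $\{1,\dots,N\}$ into $n^k$ consecutive intervals of equal length, called the \emph{nodes of level $k$}. A node $I$ of level $k<m$ has children $I_0,\dots,I_{n-1}$, ordered from left to right. For $y\in\R^N$ define $z^I\in\R^n$ by
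\[
z^I_{j+1}=y_{\max I_j},\qquad 0\le j<n .
\]
Thus $z^I_n=y_{\max I}$. At level $m$ we define and use only this last coordinate. We call $z_1^I,\dots,z_{n-1}^I$ the \emph{new coordinates} of $I$. Every coordinate except $y_N$ is new for exactly one node.

Define amplitudes $\psi_I(y)\ge0$ by
\begin{equation}\label{eq:psi}
\psi_{\rm root}=4\eps,\qquad\psi_{I_j}=\frac1{n\beta_n}\widehat\Theta_j(\psi_I,z^I).
\end{equation}
The amplitude $\psi_I$ depends only on the new coordinates of the strict ancestors of $I$. It is Lipschitz, and it is smooth where it is positive. For a function $Q$ on $\R^n$ put
\[
(\cT_kQ)(y)=n^k\sum_{I\text{ of level }k,\ \psi_I>0}\psi_I^2\,Q(z^I/\psi_I).
\]
We apply $\cT_k$ only to finite sums of smooth functions, each compactly supported in the variables on which it depends. The functions $F_j,V_j,\partial_sV_j,Q_j$ are of this kind, uniformly in $s$.

\begin{lemma}\label{lem:reg}
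Let $n$ be large and $r_k=4\eps(8/n)^k$. The map $y\mapsto(\psi_I)_{I\text{ of level }k}$ is $1$-Lipschitz. The function $\cT_kQ$ is $C^1$, and
\[
|\cT_kQ|\le C_Qn^kr_k^2,\qquad|\nabla\cT_kQ|\le C_Qn^kr_k,\qquad\operatorname{Lip}(\nabla\cT_kQ)\le C_Qn^k,
\]
where $C_Q$ depends only on $n$ and $Q$.
\end{lemma}

\begin{proof}
Sums are over the nodes of level $k$ with $\psi_I(y)>0$. Lemma \ref{lem:theta} and $\beta_n\ge1/2$ give $\sum\psi_I^2\le r_k^2$. Fix a unit vector $e$, and let $e^I$ be its part in the coordinates $z^I$. These parts are disjoint, so $\sum|e^I|^2\le1$. By \eqref{eq:psi} and Lemma \ref{lem:theta}, we have $\psi_{I_j}\le c\psi_I/n$ and
\[
|\partial_e\psi_{I_j}|\le\frac cn\big(|\partial_e\psi_I|+|e^I|\big),\qquad
|\partial_e^2\psi_{I_j}|\le\frac cn|\partial_e^2\psi_I|+\frac C{\psi_I}\big(|\partial_e\psi_I|^2+|e^I|^2\big).
\]
Put $X_k=\sum|\partial_e\psi_I|^2$ and $Y_k=\sum\psi_I|\partial_e^2\psi_I|$. Summing over the $n$ children of each node gives
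\[
X_{k+1}\le\frac cn(X_k+1),\qquad Y_{k+1}\le\frac cnY_k+C(X_k+1).
\]
Since $X_0=Y_0=0$, we get $X_k\le1$ and $Y_k\le C$ for large $n$. A Lipschitz function has zero gradient almost everywhere on its zero set, so the first claim follows.

The function $(\psi,z)\mapsto\psi^2Q(z/\psi)$ is $O(\psi^2)$, its gradient is $O(\psi)$, and its Hessian is bounded. By the chain rule, the derivatives $\partial_e$ of the terms $\psi_I^2Q(z^I/\psi_I)$ have absolute sum at most $C_Qr_k$. Their derivatives $\partial_e^2$ have absolute sum at most $C_Q(X_k+1+Y_k)$.

Each term is $O(\psi_I^2)$ and has gradient $O(\psi_I)$. It is therefore $C^1$ on $\R^N$, with zero gradient on $\{\psi_I=0\}$. This gradient has bounded derivative on the open complement, so it is Lipschitz, and its derivative vanishes almost everywhere on $\{\psi_I=0\}$. The bounds above thus hold almost everywhere for the whole sum, which proves the lemma.
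\end{proof}

\begin{lemma}\label{lem:silent}
Let $k<m$. If $Q$ is silent, then so is $\cT_kQ$. The function $\cT_kF_1-\cT_{k+1}F_n$ is silent, and $\cT_mF_n$ is a zero-chain.
\end{lemma}

\begin{proof}
Two facts follow from \eqref{eq:psi} by induction on the level. First, $\psi_I(y)>0$ implies $\min I=1$ or $y_{\min I-1}>0$. Second, $\psi_I$ is even in each $y_r$ with $r\ge\min I$.

Let $y\in E_{r-1}$. If $\psi_I(y)>0$, the first fact gives $r\ge\min I$, and the second gives $\partial_r\psi_I(y)=0$. Consequently
\begin{equation}\label{eq:partial}
\partial_r\cT_kQ(y)=n^k\psi_I\,(\partial_jQ)(z^I/\psi_I)
\end{equation}
if the $r$th coordinate is $z_j^I$ for a node $I$ of level $k$ with $\psi_I(y)>0$. In all other cases $\partial_r\cT_kQ(y)=0$. In \eqref{eq:partial} we have $z^I\in E_{j-1}$, which proves the first claim.

For the second claim, both derivatives vanish unless $r=\max I_j$ for a child of a node $I$ of level $k$ with $\psi_I(y)>0$. In that case $z=z^I/\psi_I$ lies in $E_j$, so $\partial_{j+1}F_1(z)=-\chi(z_j)=-\Theta_j(z)$. Therefore
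\[
\partial_r\cT_kF_1(y)=-n^k\psi_I\Theta_j(z)=-n^{k+1}\beta_n\psi_{I_j}=\partial_r\cT_{k+1}F_n(y).
\]
Finally, on $E_{r-1}$ we have $\partial_r\cT_mF_n=-n^m\beta_n\psi_{\{r\}}$. For $r\ge2$ this vanishes when $y_{r-1}=0$, by the first fact.
\end{proof}

\subsection{The control problem}
Put
\begin{equation}\label{eq:param}
\tau=\frac{\log n}{2\sigma-\rho},\qquad
\Upsilon=8e^{(\rho-\sigma)\tau}=8n^{1/\alpha(\sigma)},\qquad
m=\Big\lfloor\frac{\log(1/\eps)}{\log\Upsilon}\Big\rfloor,\qquad
\Lambda=(2K+1)\log\frac1\eps .
\end{equation}
Let $b(t)=e^{-(2\sigma-\rho)t}$, so that $b(k\tau)=n^{-k}$. We will specify a function $U(t,y)$ and nonnegative diagonal matrices $M(t)$ and $B(t)$. With $y=e^{-\sigma t}x$, define
\begin{equation}\label{eq:data}
\begin{gathered}
g=(\sigma\,\Id-M)x,\qquad\Phi=e^{\rho t}U(t,y),\qquad q=e^{\rho t}S(t,y),\\
S=-\partial_tU+My\cdot\nabla U+\tfrac12b\,|B\nabla U|^2 .
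\end{gathered}
\end{equation}
Substitution shows that $\Phi$ solves \eqref{eq:HJE}. The closed loop with input $v$ becomes
\begin{equation}\label{eq:yloop}
\dot y=-My-b\,B^2\nabla U+e^{-\sigma t}Bv .
\end{equation}

For $k<m$, the time interval $[k\tau,(k+1)\tau]$ is devoted to level $k$. It begins with $U=\cT_kF_n$. Divide it into $4n-3$ slots of equal length $\Delta$, and let $s\in[0,1]$ be the rescaled time within a slot. Unless stated otherwise, $M=B=0$.

For $j=n-1,n-2,\dots,1$ in turn, let $\Pi$ be the projection onto the coordinates $z_j^I$ of all nodes of level $k$, and let $W=\cT_kV_j(0,\cdot)$. The amplitudes of level $k$ do not depend on these coordinates. So $W\circ(\Id-\Pi)=\cT_kF_{j+1}$ by Lemma \ref{lem:block}(i). Use four slots as follows.
\begin{itemize}
\item[(a)] $U$ moves linearly in $s$ from $W\circ(\Id-\Pi)$ to $W\circ(\Id-\Pi+e^{-\Lambda}\Pi)$.
\item[(b)] $U=W\circ(\Id-\Pi+e^{-\Lambda(1-s)}\Pi)$ and $M=(\Lambda/\Delta)\Pi$.
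\item[(c)] $U=\cT_kV_j(s,\cdot)$ and $B=(n^kb(t)\Delta)^{-1/2}\,\Pi$.
\item[(d)] $U$ moves linearly from $\cT_kV_j(1,\cdot)$ to $\cT_kF_j$.
\end{itemize}
Two more kinds of slot complete the definition.
\begin{itemize}
\item[(e)] In the last slot of level $k$, $U$ moves linearly from $\cT_kF_1$ to $\cT_{k+1}F_n$.
\item[(f)] On $[m\tau,m\tau+\Delta]$, $U$ moves linearly from $\cT_mF_n$ to $0$. Afterwards $U=0$.
\end{itemize}
The function $U$ is continuous, and it is $C^1$ in each slot. Let $\bar q$ equal $0$ in the slots (a) and $q$ at all other times.

\begin{lemma}\label{lem:data}
The function $\Phi$ in \eqref{eq:data} is the value function, and A1 and A2 hold with $L=C\log(1/\eps)$. Moreover:
\begin{itemize}
\item[(i)] $\lambda(0,0)=-4\eps\beta_ne_N$, where $e_N$ is the last basis vector;
\item[(ii)] for each $t$, $\bar q(t,\cdot)$ is a zero-chain whose gradient is bounded by $C$ and is $C$-Lipschitz;
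\item[(iii)] $|q-\bar q|+|\nabla q-\nabla\bar q|\le C\eps^{2K+1}(1+|x|)$.
\end{itemize}
\end{lemma}

\begin{proof}
In the slots (b) we have $S=0$. In the slots (c) we have $S=\Delta^{-1}\cT_kQ_j(s,\cdot)$. In every other slot, $\Delta S$ is the initial value of $U$ minus its final value. By Lemmas \ref{lem:block} and \ref{lem:silent}, $S$ is silent in the slots (b)--(e) and is a zero-chain in the slot (f).

Suppose $|t-k\tau|\le\tau$. By Lemma \ref{lem:reg}, the function $x\mapsto e^{\rho t}(\cT_kQ)(e^{-\sigma t}x)$, its gradient, and the Lipschitz constant of its gradient are bounded respectively by
\[
Ce^{\rho k\tau}n^kr_k^2\le C(\eps\Upsilon^k)^2,\qquad
Ce^{(\rho-\sigma)k\tau}n^kr_k\le C\eps\Upsilon^k,\qquad
Cb(k\tau)n^k=C .
\]
By \eqref{eq:param}, $\eps\Upsilon^k\le1$ for $k\le m$. These bounds persist under composition with a linear contraction. So $\Phi$, $q$ and their gradients are bounded by $C$, and the gradients are $C$-Lipschitz. Also $|B|^2\le n/\Delta$ and $|D_xg|\le\sigma+\Lambda/\Delta$. By \eqref{eq:verif}, $\Phi$ is the value function. This proves A1, A2 and (ii).

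Part (i) follows from $U(0,y)=-\beta_n(4\eps)^2h(y_N/(4\eps))$. In a slot (a), $\Delta q$ is the difference of two compositions of one function, which has bounded Lipschitz gradient, with linear contractions that differ by $e^{-\Lambda}\Pi$. This gives (iii).
\end{proof}

\begin{lemma}\label{lem:stab}
If $n$ is large enough in terms of $\rho,\sigma,\kappa$, then A3 holds with $L=C$.
\end{lemma}

\begin{proof}
Let $y,y'$ solve \eqref{eq:yloop} with the same input from a time $t_0$. The prefix $\delta$ denotes the difference of a quantity between the two solutions. Both are constant after $m\tau$, so we may suppose that $t_0$ lies in the time interval of a level $k_0<m$.

Let $I$ be a node of level $k\ge k_0$. A new coordinate $z_j^I$ changes in only two slots. In its slot (b) it is damped. In its slot (c),
\[
\frac{\mathrm dz_j^I}{\mathrm ds}=\varphi_j(s,\psi_I,z^I)+\text{(common input)},
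\]
where $\varphi_j=0$ if $\psi_I=0$. The quantities $\psi_I$ and $z_n^I$ are constant after the time $\max(t_0,k\tau)$, and below we mean these constant values. Call $I$ \emph{active} if $\psi_I>0$ for at least one of the two solutions. Put
\[
w_I=|\delta z_n^I|+n|\delta\psi_I|,
\]
and let $d_I$ be the norm of the part of $\delta y(t_0)$ in the new coordinates of $I$.

If $I$ is inactive, the differences of its new coordinates never increase, and its children are inactive. Suppose $I$ is active. Put $\mu_n=|\delta z_n^I|$, and $\mu_j=\sup_{t\ge t_0}|\delta z_j^I(t)|$ for $j<n$. Lemma \ref{lem:block}(iii) and Gr\"onwall's inequality give
\[
\mu_j\le e^{c/n}\big(d_I+\mu_{j+1}+c|\delta\psi_I|\big).
\]
Iterating at most $n$ times, we obtain
\begin{equation}\label{eq:mu}
\max_j\mu_j\le c\,(w_I+nd_I).
\end{equation}
By \eqref{eq:psi} and the $\ell^1$ bound in Lemma \ref{lem:theta}, $n|\delta\psi_{I_j}|\le c(|\delta\psi_I|+\max_l\mu_l)$. Since $z_n^{I_j}=z_{j+1}^I$, every child satisfies $w_{I_j}\le c(w_I+nd_I)$. At most $c\log n$ children are active.

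Let $Z_k$ be the sum of $w_I^2$ over the active nodes of level $k$. We have shown that
\[
Z_{k+1}\le c\log n\,\big(Z_k+n^2|\delta y(t_0)|^2\big).
\]
Lemma \ref{lem:reg} gives $Z_{k_0}\le C|\delta y(t_0)|^2$. For $t\ge t_0$ in the interval of level $k$, summing \eqref{eq:mu} over the active nodes now yields
\[
|\delta y(t)|^2\le|\delta y(t_0)|^2+C\sum_{l=k_0}^k\big(Z_l+|\delta y(t_0)|^2\big)
\le C(c\log n)^{k-k_0}|\delta y(t_0)|^2 .
\]
Here $k-k_0\le1+(t-t_0)/\tau$. Since $\tau$ is proportional to $\log n$, we have $c\log n\le e^{2(\kappa-\sigma)\tau}$ for large $n$. Returning to $x=e^{\sigma t}y$ gives A3.
\end{proof}

\subsection{Hiding the coordinates}
We can now prove the main theorem.

\begin{theorem}\label{thm:lower}
Let $\rho/2<\kappa<\rho$, $K\ge1$ and $0<\alpha'<\alpha(\kappa)$. There is a constant $C$ such that, for all sufficiently small $\eps$ and all $L\ge C\log(1/\eps)$,
\[
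\mathcal N_K(\eps;\kappa,L)\ge\eps^{-\alpha'} .
\]
The bound already holds in a dimension $d\le\eps^{-C}$, for time-dependent diagonal linear dynamics that are known to the algorithm.
\end{theorem}

\begin{proof}
Choose $\sigma\in(\rho/2,\kappa)$ with $\alpha(\sigma)>\alpha'$. As $n\to\infty$, $\log n/\log\Upsilon\to\alpha(\sigma)$. Fix $n$ so large that this ratio exceeds $\alpha'$ and the lemmas above hold. Then $\eps^{-\alpha'}\le N\le\eps^{-\alpha(\sigma)}$ for small $\eps$. We show that $N-1$ rounds do not suffice.

Let $\theta_1,\dots,\theta_N$ be independent and uniform on the unit sphere of $\R^{d_0}$, and let $d=Nd_0$. Define the isometry $O:\R^N\to\R^d$ by $Oy=(y_1\theta_1,\dots,y_N\theta_N)$. Consider the problem with cost $q(t,O^\top x)$, in which each diagonal entry of $\sigma\,\Id-M$ and of $B$ acts on the corresponding copy of $\R^{d_0}$. Its dynamics do not depend on $\theta$, and its value function is $\Phi(t,O^\top x)$. In the closed loop, $O^\top x$ follows the closed loop in $\R^N$ with input $O^\top v$. Differences orthogonal to the range of $O$ grow at rate at most $\sigma$. So the problem belongs to $\cP(\kappa,L)$ by Lemmas \ref{lem:data} and \ref{lem:stab}. Since the dynamics are known, we may take all curves to be explicit.

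Let $\pi_j$ be the projection onto $E_j$. In an \emph{ideal run}, the answer in round $j$ at a point $(t,x)$ is
\[
\bar q(t,\pi_{j-1}O^\top x),\qquad O\,\nabla\bar q(t,\pi_{j-1}O^\top x).
\]
We stop this run, with output $0$, if it violates the size limit. By the zero-chain property, the answers in round $j$ involve only $\theta_1,\dots,\theta_j$. By induction, the curves of round $j$ are independent of $\theta_j,\dots,\theta_N$, and the output after $N-1$ rounds is independent of $\theta_N$.

For a fixed vector $x$ we have $\mathbb E|(\Id-\pi_{j-1})O^\top x|\le|x|/\sqrt{d_0}$. Apply this to the starting points and the velocities of the curves of round $j$, and integrate. The supremum of $|(\Id-\pi_{j-1})O^\top x|$ over these curves then has expectation at most $\eps^{-K}/\sqrt{d_0}$. Take $d_0=\lceil(10N\eps^{-2K-1})^2\rceil$. By Markov's inequality, with probability at least $9/10$, this supremum is at most $\eps^{K+1}$ in every round. All queried points satisfy $|x|\le\eps^{-K}$. By Lemma \ref{lem:data}(ii) and (iii), on this event all ideal answers have error at most $C\eps^{K+1}\le\eps^K$.

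Let the actual evaluations return the ideal answer whenever its error is at most $\eps^K$, and the exact answer otherwise. The actual and ideal runs then coincide with probability at least $9/10$.

The last block of the true value-gradient is $-4\eps\beta_n\theta_N$, which has norm at least $2\eps$. If the output is within $\eps$ of the value-gradient, then the direction $e$ of its last block satisfies $(e\cdot\theta_N)^2\ge3/4$. In the ideal run this has probability at most $4/(3d_0)\le1/10$. The actual success probability, averaged over $\theta$, is therefore at most $1/5$. So it is at most $1/5$ for some $\theta$.
\end{proof}

\section{The Curse of Dimensionality}\label{sec:5}

At $\kappa=\rho$, a reward confined to a small ball can influence the feedback outside that ball without creating a shock. This allows the classical argument of hiding a small set \cite{NY83}.

\begin{theorem}\label{thm:curse}
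There is $L=L(\rho)$ with the following property. In every dimension $d\ge2$, the class $\cP(\rho,L)$ contains a family of autonomous problems with $\dot x=a$ and $q\in C_c^\infty(\R^d)$, on which every algorithm with accuracy $\eps\le\rho/2$ needs curves of total size at least $e^{d/5}/6-1/4$ in the worst case. This holds even if $q$ and all its derivatives are evaluated exactly.
\end{theorem}

\begin{proof}
Let $\phi$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1/2,\infty)$. For a unit vector $\theta$, put $r=|x-\theta|$ and
\[
F(r)=\rho\int_r^\infty(2-s)_+\,\phi(s)\dd s,\qquad\Phi(x)=-F(r),\qquad q(x)=-\rho F(r)+\tfrac12F'(r)^2 .
\]
Then $\Phi$ solves \eqref{eq:HJE} with $g=0$ and $B=\Id$. For $r\ge1/2$ we have $F=\frac\rho2(2-r)_+^2$, so $q=0$ there. Thus $q$ is smooth and is supported in the ball of radius $1/2$ about $\theta$.

Almost everywhere, the Hessian of $-\Phi$ has eigenvalues $F''\le\rho$ and $F'/r\le0$. Both are bounded, and so are the corresponding quantities for $q$. Hence A1 and A2 hold with a constant independent of $d$. The field $G=-\nabla\Phi$ is one-sided Lipschitz with constant $\rho$, which gives A3. Finally, $\lambda(0)=-\rho\theta$.

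Take $\theta$ uniform on the sphere. For a fixed $x$, the inequality $|x-\theta|\le3/4$ implies $x\ne0$ and $\theta\cdot x/|x|\ge\sqrt7/4$. For a unit vector $e$ and $0\le u<1$, we have $\mathbb P(\theta\cdot e\ge u)\le e^{-du^2/2}$ \cite[Lemma 2.2]{Ball}. So $\mathbb P(|x-\theta|\le3/4)\le e^{-d/5}$.

Run an algorithm of total size at most $\ell$ with all answers equal to zero. Its curves are covered by at most $4\ell$ balls of radius $1/4$. They therefore miss the support of $q$, and this run coincides with the true one, except with probability $4\ell e^{-d/5}$. Its output is within $\rho/2$ of $-\rho\theta$ with probability at most $e^{-d/5}$. Success on the whole family thus requires $(4\ell+1)e^{-d/5}\ge2/3$.
\end{proof}

\begin{corollary}\label{cor}
Let $\rho>0$ and $\kappa\in\R$. For every sufficiently large $K$,
\[
\lim_{\eps\to0}\frac{\log\mathcal N_K\big(\eps;\kappa,\log^2(1/\eps)\big)}{\log(1/\eps)}=
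\begin{cases}0,&\kappa\le\rho/2,\\[2pt]\dfrac{2\kappa-\rho}{\rho-\kappa},&\rho/2<\kappa<\rho,\\[6pt]+\infty,&\kappa\ge\rho.\end{cases}
\]
\end{corollary}

\begin{proof}
The first two cases follow from Theorems \ref{thm:upper} and \ref{thm:lower}. In the third case $\cP(\rho,L)\subset\cP(\kappa,L)$, and each round has size at most $\eps^{-K}$. Letting $d\to\infty$ in Theorem \ref{thm:curse} gives $\mathcal N_K=\infty$ for small $\eps$.
\end{proof}

\section{Conclusion}\label{sec:6}

Under Assumption \ref{ass}, the worst-case cost of computing the value-gradient is governed by the ratio $\kappa/\rho$. It changes from polylogarithmic to polynomial at $1/2$, and it ceases to be independent of the dimension at $1$. A Lipschitz value-gradient is therefore not enough to remove the curse of dimensionality on an infinite horizon. Between the thresholds, a single trajectory per round attains the optimal exponent, and polynomially large ensembles of curves do not lower it.

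The results have limits. They count evaluations along curves and leave out the cost of time discretization and arithmetic. The upper bound is proved for Algorithm \ref{alg}, and we make no claim about the range of convergence of PI-lambda itself. In Theorem \ref{thm:lower}, the evaluation error and the logarithmic size of $L$ both come from the slots (a) and (b), which reset a coordinate before it is controlled. We do not know whether the exponent $\alpha(\kappa)$ remains necessary for exact evaluations, for fixed $L$, or for autonomous data.

\end{document}
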